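# Training Data Reconstruction Below the Parameter-Counting Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ training inputs in $\mathbb R^d$ contains $dn$ unknowns, and $dn$ has been proposed as the number of trained parameters at which a network begins to reveal its training set. We show that far fewer can suffice. We consider ReLU networks of any fixed depth with random, frozen weights, whose biases are trained by gradient descent for any number of steps. For every separated training set on the sphere, a polynomial-time algorithm recovers all inputs to accuracy $\varepsilon$ from the initial network and the trained biases, once the width is of order $d/\varepsilon^2+\mathrm{poly}(n/\varepsilon)$. The sample size thus enters additively. The reason is that most bias updates in the last hidden layer are exact subset sums of the same $n$ numbers, and gradient descent leaves these numbers free of short integer relations. Lattice reduction then extracts $n$ activation bits from a single bias. We also prove that width of order $d$ is necessary, as are order $dn$ bits. In high dimensions, the count $dn$ therefore constrains the number of bits that an attacker needs, but not the number of trained parameters.

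## 1. Introduction

The parameters of a trained neural network can reveal its training inputs [1]. In the infinite-width limit, the initial and final parameters determine the entire training set [2], which raises the question of how large a finite model must be for this to happen. Iurada et al. [3] propose a *law of data reconstruction*: recovery of $n$ inputs in $\mathbb R^d$ becomes possible when the number $p$ of trained parameters crosses $dn$. They support it with an identifiability theorem for random features when $p\gg dn$, a count of equations and unknowns, and experiments on several architectures. Whether $dn$ trained parameters are *necessary* is left open. The question matters for parameter-efficient methods such as bias-only fine-tuning [4], which release a small update to a public model.

We show that they are not necessary, even for an attacker limited to polynomial time. When only the biases of a random ReLU network are trained, $O(d)+\mathrm{poly}(n)$ of them reveal every training input to any fixed accuracy. The attack first determines, for almost every neuron in the last hidden layer, exactly which training inputs activate it. One bias thereby supplies a one-bit measurement of each of the $n$ inputs, and order $d$ such measurements locate all of them at once.

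**Contributions.** We show that activation patterns at initialization satisfy no nontrivial quadratic relation (Proposition 1), and that most neurons keep their patterns throughout training (Proposition 2). Our main technical step shows that, for every dataset and every number of steps, the accumulated residuals stay away from all short integer relations (Proposition 3). The patterns can then be decoded exactly from the biases (Proposition 4). At any width $m\ge\mathrm{poly}(n)$, this recovers all inputs with error $O(\sqrt{d/m})+m^{-1/12}$ (Theorem 5). Well-conditioned binary data are recovered exactly at width $O(d\log(nd))+\mathrm{poly}(n)$, and the attack also applies to threshold random features (Corollary 6). Finally, width $\Omega(d)$ and $\Omega(dn)$ bits are necessary (Proposition 7). As in [3], we count trained parameters and treat the frozen weights as public. Our attack reads many bits of each bias, which the last bound shows to be unavoidable at width $O(d)$.

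**Related work.** Reconstruction guarantees are known at infinite width [2], for random features at finite width [3, 5], for polynomial activations [6], and for univariate data [7]. The closest efficient algorithm is that of Wang et al. [8]. It recovers $n\le\tilde O(d^{1/4})$ linearly independent inputs from one gradient by tensor decomposition, at a width equal to $d$ times factors polynomial in $n$. We allow linearly dependent inputs and a full training run, and our width is additive in $d$ and $\mathrm{poly}(n)$.

Several ingredients of our proof come from earlier work. For one hidden layer, Chaudhari and Moura [9] show that bias gradients are signed activation codes, that bias-only training is piecewise least squares, and that few codes change. We use all three facts, and prove the last for deep networks and all times with the perturbation method of [10, 11]. Lattice attacks on subset sums go back to [12, 13] and were applied to regression in [14]. Our decoder follows the two-stage approach to *hidden* subset sums of Nguyen and Stern [15], with the linearization of $z^2=z$ due to Coron and Gini [16]. Li et al. [17] cast the inversion of a weight gradient as a hidden subset sum problem. In our setting, the hidden bits are correlated through worst-case data and the hidden numbers are produced by nonsmooth training dynamics. Propositions 1 and 3 supply the guarantees needed for this case. Our last step is a multilayer form of the linear estimator for one-bit measurements [18].

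## 2. Preliminaries

### 2.1. Bias-Only Training

Fix a depth $L\ge1$. With $\sigma(u)=\max(u,0)$ and $\phi^0(x)=x$, consider the network of width $m$ given by

$$
h^\ell(x)=W_\ell\,\phi^{\ell-1}(x)+b^\ell,\qquad \phi^\ell(x)=\frac{\sigma(h^\ell(x))}{\sqrt m},\qquad f(x)=a^\top\phi^L(x).
$$

The entries of $W_\ell$ and $b^\ell$ are initialized i.i.d. $\mathcal N(0,1)$, and those of $a$ are independent uniform signs. The training set is fixed in advance. It consists of $n\ge3$ unit vectors $x_i\in\mathbb R^d$, the rows of $X$, with labels $|y_i|\le1$. We assume only that $\|x_i-x_k\|\ge\Delta$ for $i\ne k$, where $\Delta\in(0,1]$. A subscript $i$ denotes evaluation at $x_i$.

The $Lm$ biases $b=(b^1,\dots,b^L)$ are trained in exact arithmetic by gradient descent on the squared loss,

$$
b(t+1)=b(t)-\eta J_t^\top r_t,\qquad r_t=f(X;b(t))-y,\qquad 0<\eta\le\frac1{9^Ln}. \tag{1}
$$

With gates $D_i^\ell=\operatorname{diag}(\mathbb 1[h_i^\ell>0])$, row $i$ of the Jacobian $J$ is $(\beta_i^1,\dots,\beta_i^L)$, where

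$$
\beta_i^\ell=D_i^\ell p_i^\ell,\qquad p_i^L=\frac a{\sqrt m},\qquad p_i^\ell=\frac{W_{\ell+1}^\top\beta_i^{\ell+1}}{\sqrt m}\quad(\ell<L). \tag{2}
$$

Throughout, $C$ and $c$ denote positive constants that depend only on $L$. We fix $\delta\in(0,1)$ and assume

$$
m\ge\big(n/(\Delta\delta)\big)^{C_0}. \tag{3}
$$

An event is *typical* if it fails with probability at most $(n/(\Delta\delta))^Cm^{-c}$. The constant $C_0=C_0(L)$ is chosen last. It makes each of the finitely many expressions of this form as small as required, and in particular makes all typical events below hold together with probability at least $1-\delta/4$. Condition (3) does not involve $d$.

Typically $\|W_\ell\|\le3\sqrt m$ for all $\ell\ge2$, since each bound fails with probability at most $e^{-m/2}$ [19]. On this event, for any diagonal gates with entries in $[0,1]$, recursion (2) gives

$$
\|\beta_i^\ell\|\le\|p_i^\ell\|\le3^{L-\ell},\qquad\|J\|^2\le9^Ln\le1/\eta. \tag{4}
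$$

### 2.2. Activation Codes and Reconstruction Attacks

Let $Z\in\{0,1\}^{n\times m}$ have entries $Z_{ij}=\mathbb 1[h_j^L(x_i)>0]$ at initialization. Its row $Z_i$ is the *activation code* of input $i$. Its column $z_j$ is the *pattern* of neuron $j$ in the last hidden layer. We write $z_j(t)$ for the pattern at step $t$, and call the neuron *stable* if $z_j(t)=z_j$ for all $t$.

Training stops after an arbitrary number $T\ge1$ of steps. As in [9], the column of $J_t$ belonging to $b_j^L$ is $a_jz_j(t)/\sqrt m$. Define

$$
s_j=\sqrt m\,a_j\big(b_j^L(T)-b_j^L(0)\big),\qquad\alpha=-\eta\sum_{t<T}r_t\in\mathbb R^n.
$$

Summing (1) shows that every stable neuron satisfies the exact identity

$$
s_j=z_j^\top\alpha. \tag{5}
$$

Following [2], the attacker knows the initial network. It also knows $n,\Delta,\delta$ and a precision $B$. Its only information about the training run is the list of integers $\hat s_j=\lfloor2^Bs_j\rfloor$, $j\le m$. It is not given the labels, $Z$, or $\alpha$.

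We use the LLL algorithm [20]. Given a basis of an integer lattice of rank $q$, it returns in polynomial time a nonzero lattice vector at most $2^{(q-1)/2}$ times as long as the shortest one.

## 3. Reconstruction from Biases

Throughout this section, let

$$
\gamma=\frac{\Delta^2}{6\cdot4^L},\qquad\kappa=\frac{\gamma^3}{2000n^2},\qquad\lambda=\frac\kappa{8n},\qquad N=\Big\lceil\frac{4n^2}{\kappa\delta}\Big\rceil .
$$

By (3), $N\le m$.

### 3.1. Initialization: Patterns Are Diverse

**Proposition 1 (Diverse patterns).** *At initialization:*

*(i) typically, $\big|\|\phi_i^\ell\|^2-1\big|\le2m^{-1/4}$ for all $i$ and all $\ell<L$, and $ZZ^\top/m\succeq\lambda I$;*

*(ii) on a typical event, except with further probability $\delta/4$, the matrices $z_1z_1^\top,\dots,z_Nz_N^\top$ span the symmetric $n\times n$ matrices.*

*Proof.* *Features.* Given the preceding layers, $\|\phi_i^\ell\|^2$ and $\|\phi_i^\ell-\phi_k^\ell\|^2$ are averages of $m$ i.i.d. variables. The first has mean $(\|\phi_i^{\ell-1}\|^2+1)/2$. For centered jointly Gaussian $h,h'$, the identity $h=\sigma(h)-\sigma(-h)$ and symmetry give

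$$
\mathbb E(h-h')^2\le4\,\mathbb E(\sigma(h)-\sigma(h'))^2.
$$

The second average therefore has mean at least $\|\phi_i^{\ell-1}-\phi_k^{\ell-1}\|^2/4$. Both have variance at most $C/m$ if the preceding features have norm at most 2. By Chebyshev's inequality and induction, all these averages are typically within $m^{-1/4}$ of their conditional means. This gives the norm bound in (i) and $\|\phi_i^\ell-\phi_k^\ell\|^2\ge4^{-\ell}\Delta^2-2m^{-1/4}$. In particular, the normalized features in layer $L-1$ are at pairwise distances at least $\Delta'=2^{-L}\Delta$.

*Triples.* Three unit vectors $v_1,v_2,v_3$ at pairwise distances at least $\Delta'$ lie on a circle of radius $R\le1$. The altitude of their triangle from $v_3$ has length

$$
\|v_3-v_1\|\,\|v_3-v_2\|/(2R)\ge\Delta'^2/2.
$$

Let $e$ be its unit direction. The vector $(e,-e^\top v_1)$ has norm at most $\sqrt2$ and is orthogonal to $(v_1,1)$ and $(v_2,1)$. Hence $\|\sum_it_i(v_i,1)\|\ge|t_3|\Delta'^2/(2\sqrt2)$, and likewise for $t_1$ and $t_2$. The three lifted vectors thus have least singular value at least $\Delta'^2/5$. Undoing the normalization changes this value by $O(m^{-1/4})$. So the vectors $u_i=(\phi_i^{L-1},1)$ have norm at most 2, and any three of them have least singular value at least $\gamma$.

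Condition on such features. The patterns are now i.i.d. copies of $z=(\mathbb 1[g^\top u_i>0])_{i\le n}$, where $g$ is standard Gaussian.

*Two free bits.* Let $F:\{0,1\}^n\to\mathbb R$, $i\ne k$, and $\theta>0$. Suppose that, for every setting of the other bits, some setting of bits $i,k$ gives $|F|\ge\theta$. We claim that

$$
\Pr(|F(z)|\ge\theta)\ge\kappa. \tag{6}
$$

Write $g=g_E+g_\perp$, where $E=\operatorname{span}(u_i,u_k)$, and let $\rho=\gamma/(2n)$. Every other $u_l$ is at distance at least $\gamma$ from $E$. With probability at least $1-n\rho/\gamma=1/2$, we therefore have $|g_\perp^\top u_l|>\rho$ for all $l\ne i,k$. In that case $g_\perp$ fixes the other bits whenever $\|g_E\|\le\rho/2$.

The four settings of bits $i,k$ correspond to four sectors of $E$. Each has angle at least $\gamma/2$, since its sine is $\operatorname{dist}(u_i,\mathbb Ru_k)/\|u_i\|$. The independent vector $g_E$ lies in the required sector and has norm at most $\rho/2$ with probability at least

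$$
\frac\gamma{4\pi}\big(1-e^{-\rho^2/8}\big)\ge\frac{\gamma^3}{256\pi n^2}.
$$

This proves (6).

*Linear and quadratic functions.* For a unit vector $v$, apply (6) to $F(z)=v^\top z$ with $\theta=\|v\|_\infty/2$. This gives $\mathbb E\,zz^\top\succeq2\lambda I$. Since $\mathbb E\|ZZ^\top/m-\mathbb E\,zz^\top\|_F^2\le n^2/m$, part (i) follows from Markov's inequality.

Now let $F(z)=z^\top Qz$ with $Q\ne0$ symmetric. If $Q_{ik}\ne0$ for some $i\ne k$, the mixed difference of $F$ in these bits is $2Q_{ik}$, so (6) applies with $\theta=|Q_{ik}|/2$. Otherwise $F$ is a nonzero linear function of the bits, and (6) applies again. Until the span in (ii) is full, each new pattern thus enlarges it with probability at least $\kappa$. The expected number of patterns needed is at most $n^2/\kappa$, and Markov's inequality gives (ii). ∎

The bits of a pattern can be strongly dependent. Proposition 1 uses only that any two of them can vary while the others stay fixed.

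### 3.2. Training: Most Neurons Never Switch

**Proposition 2 (Stable neurons).** *Typically, $\|r_t\|\le(1-\eta\lambda/2)^tm^{1/20}$ for all $t\ge0$, at most $2nm^{4/5}$ neurons of the last hidden layer are unstable, and neurons $1,\dots,N$ are stable.*

*Proof.* *Initial bounds.* We have $\mathbb Ef(x_i)=0$ and $\mathbb Ef(x_i)^2=\mathbb E\|\phi_i^L\|^2=1$. Hence $\mathbb E\|r_0\|^2\le2n$, and typically $\|r_0\|\le m^{1/20}$. Given preceding layers that satisfy the norm bound of Proposition 1, the entries of $h_i^\ell$ are i.i.d. centered Gaussians with variance in $[1,5]$. By Gaussian tails and Chebyshev's inequality, typically, for all $i,\ell$,

$$
\|h_i^\ell\|_\infty\le\log m,\qquad\#\{j:|h_{ij}^\ell|\le m^{-1/5}\}\le m^{4/5}. \tag{7}
$$

We next show that typically, at initialization,

$$
\|p_i^\ell\|_\infty\le C\,m^{-1/2}\log m\qquad\text{for all }i,\ell. \tag{8}
$$

This is immediate for $\ell=L$. For $\ell<L$, let $u=\phi_i^\ell/\|\phi_i^\ell\|$. By (7), $\|u\|_\infty\le2m^{-1/2}\log m$, so by (4) the component of $p_i^\ell$ along $u$ obeys (8). The vector $\beta_i^{\ell+1}$ depends on $W_{\ell+1}$ only through $W_{\ell+1}u$. Given this product and all other parameters, the remaining component of $p_i^\ell$ is centered Gaussian with covariance $\|\beta_i^{\ell+1}\|^2(I-uu^\top)/m$. Its entries are typically at most $\|\beta_i^{\ell+1}\|m^{-1/2}\log m$ in magnitude, which proves (8).

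*Gate changes.* Suppose the residual bound holds up to step $t$. By (1), (3), and (4),

$$
\sum_{s\le t}\|b(s+1)-b(s)\|\le\frac{2\cdot3^L\sqrt n\,m^{1/20}}\lambda\le m^{1/10}.
$$

Each map $b\mapsto h_i^\ell$ is $3^L$-Lipschitz. For fixed $i,\ell$, the vector with entries $V_j=\sum_{s\le t}|h_{ij}^\ell(s+1)-h_{ij}^\ell(s)|$ therefore has norm at most $3^Lm^{1/10}$. A gate can change by step $t+1$ only if $|h_{ij}^\ell(0)|\le m^{-1/5}$ or $V_j>m^{-1/5}$. By (7), the number of such gates is at most

$$
m^{4/5}+9^Lm^{3/5}\le2m^{4/5}. \tag{9}
$$

*Contraction.* Replacing the gates in (2) by the difference quotients of $\sigma$ between steps $t$ and $t+1$ gives a matrix $\tilde J_t$ with

$$
r_{t+1}-r_t=\tilde J_t\big(b(t+1)-b(t)\big).
$$

If a preactivation does not move, we keep its gate. These quotients lie in $[0,1]$ and equal the initial gates outside the sets counted in (9). For either $J_t$ or $\tilde J_t$, let $e_\ell$ be the distance of the block $\beta_i^\ell$ from its initial value, and set $e_{L+1}=0$. By (2), (8), and (9),

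$$
e_\ell\le Cm^{-1/10}\log m+3e_{\ell+1}.
$$

It follows that $\|\tilde J_tJ_t^\top-J_0J_0^\top\|\le Cnm^{-1/10}\log m\le\lambda/2$. Also $\lambda I\preceq ZZ^\top/m\preceq J_0J_0^\top\preceq I/\eta$. Hence

$$
\|r_{t+1}\|=\|(I-\eta\tilde J_tJ_t^\top)r_t\|\le(1-\eta\lambda/2)\|r_t\|.
$$

This closes the induction, so (9) holds for all times.

*The first $N$ neurons.* Let $U$ be the set of unstable neurons. Summing (9) over inputs shows that $|U|\le2nm^{4/5}$ is typical. The neurons of the last hidden layer are exchangeable, so $\Pr(j\in U,\ |U|\le2nm^{4/5})\le2nm^{-1/5}$ for each $j$. A union bound over $j\le N$ finishes the argument. ∎

Thus the network fits its labels, and all but a vanishing fraction of the observed numbers $s_j$ are subset sums of the entries of $\alpha$.

### 3.3. Gradient Descent Avoids Integer Relations

To decode these sums, we need small integer combinations of the entries of $\alpha$ to stay away from zero. There are exponentially many combinations, so a linearization with error polynomial in $1/m$ is too coarse. We instead analyze the exact dynamics along a line of initial biases. Set

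$$
\Lambda=2^{n+1}(n+1)!,\qquad H=(n+1)\Lambda,
$$

$$
\mu=\frac{\delta\eta}{8\sqrt m\;n!\,(2H+1)^n\,m^n\,2^{n^2}(mn+1)^{LT}}.
$$

**Proposition 3 (No short relations).** *Fix weights for which (4) holds. Except with probability $\delta/4$ over $b(0)$, if the patterns of the stable neurons span $\mathbb R^n$, then*

$$
|k^\top\alpha|\ge\mu\qquad\text{for all }k\in\mathbb Z^n\text{ with }0<\|k\|_\infty\le H. \tag{10}
$$

*Proof.* Fix such a vector $k$, distinct neurons $j_1,\dots,j_n$ of the last hidden layer, and an invertible matrix $M\in\{0,1\}^{n\times n}$. Let $\mathcal A$ be the event that $z_{j_q}(t)$ is column $q$ of $M$ for all $q\le n$ and $t<T$. We bound the probability that $\mathcal A$ holds and $|k^\top\alpha|<\mu$.

*Choice of a line.* Let $v\in\mathbb R^{Lm}$ have entry $\sqrt m\,a_{j_q}(M^{-1}k)_q$ at the bias of neuron $j_q$, and zeros elsewhere. It does not depend on $b(0)$. The entries of $M^{-1}$ are at most $(n-1)!$ in magnitude, so $\|v\|\le\sqrt m\,n!\,\|k\|$. On $\mathcal A$ we have $J_tv=k$ for all $t<T$, and therefore

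$$
k^\top\alpha=v^\top\big(b(T)-b(0)\big). \tag{11}
$$

Write $b(0)=b_\perp+\xi v/\|v\|$ with $b_\perp\perp v$, and condition on $b_\perp$. Then $\xi\sim\mathcal N(0,1)$.

*Counting intervals.* Suppose $b(t)$ is affine in $\xi$ on an interval. Each of the $mn$ first-layer gates changes at most once there, which splits the interval into at most $mn+1$ intervals with fixed first-layer gates. On each of these, the second-layer preactivations are affine, and we split again. After $L$ rounds, $J_t$ is constant and $r_t$ and $b(t+1)$ are affine. By induction, the line splits into at most $(mn+1)^{LT}$ intervals on which all gates before step $T$ are fixed and all iterates up to $b(T)$ are affine. The event $\mathcal A$ is a union of such intervals.

*Slope.* On one of them with positive length, let $v_t=\|v\|\,db(t)/d\xi$. Then $v_0=v$ and $v_{t+1}=(I-\eta J_t^\top J_t)v_t$. Since $\eta\|J_t\|^2\le1$,

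$$
\|v_{t+1}\|^2\le\|v_t\|^2-\eta\|J_tv_t\|^2.
$$

The first step decreases the squared norm by at least $\eta\|k\|^2$, and no later step increases it. Thus

$$
v^\top(v_T-v)\le\tfrac12\big(\|v_T\|^2-\|v\|^2\big)\le-\tfrac\eta2\|k\|^2.
$$

By (11), the slope of $k^\top\alpha$ on this interval has magnitude at least $\eta\|k\|^2/(2\|v\|)\ge\eta/(2\sqrt m\,n!)$.

*Union bound.* The Gaussian density is below $1/2$, so each interval contributes probability at most $2\mu\sqrt m\,n!/\eta$. We sum over the intervals, the at most $(2H+1)^n$ vectors $k$, the at most $m^n$ tuples of neurons, and the at most $2^{n^2}$ matrices $M$. The total is at most $\delta/4$. If the stable patterns span $\mathbb R^n$, then $\mathcal A$ holds for some tuple and matrix, which gives (10). ∎

The random initial biases supply all the genericity that is needed. Neither the inputs nor the labels have to be perturbed.

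### 3.4. From Biases to Codes

**Proposition 4 (Exact decoding).** *Suppose that (5) holds for all $j$ in an unknown set $S\supseteq\{1,\dots,N\}$, that the matrices $z_jz_j^\top$ with $j\le N$ span the symmetric matrices, that (10) holds, and that $2^B>2H/\mu$. Then a deterministic polynomial-time algorithm maps $\hat s_1,\dots,\hat s_m$ to a matrix $\hat Z\in\{0,1\}^{n\times m}$ that, after one permutation of its rows, agrees with $Z$ in every column of $S$.*

*Proof.* *Testing linear dependence.* Take neurons $j_1,\dots,j_q\in S$, with $q\le n+1$, whose first $q-1$ patterns are linearly independent. Run LLL on the rank-$q$ lattice

$$
\Big\{\Big(w,\ \sum_lw_l\hat s_{j_l}\Big):w\in\mathbb Z^q\Big\}.
$$

If the $q$ patterns are dependent, Cramer's rule gives a nonzero integer relation $\sum_lw_lz_{j_l}=0$ with $|w_l|\le n!$. By (5), the last coordinate of its lattice vector is at most $\|w\|_1$ in magnitude. That vector has norm at most $2(n+1)!$, so LLL returns a vector of norm at most $\Lambda$.

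Conversely, take any nonzero lattice vector of norm at most $\Lambda$, and let $k=\sum_lw_lz_{j_l}$. Then $w\ne0$, $\|k\|_\infty\le\|w\|_1\le H$, and

$$
2^B|k^\top\alpha|\le\Lambda+\|w\|_1\le2H<2^B\mu.
$$

By (10), $k=0$. The test therefore decides dependence and returns an exact relation when one exists.

*Coordinates.* The first $N$ patterns span $\mathbb R^n$. Applying the test greedily, we select $n$ of these neurons whose patterns form a basis. Let $M$ be the still unknown binary matrix with these patterns as columns. Testing the basis together with any $j\in S$ yields the rational vector $\zeta_j=M^{-1}z_j$.

*Finding the basis.* Let $c_1^\top,\dots,c_n^\top$ be the rows of $M$, so that $c_i^\top\zeta_j=Z_{ij}$. For $w\in\mathbb R^n$, consider the linear system in a symmetric matrix $Q$,

$$
\zeta_j^\top Q\zeta_j=w^\top\zeta_j,\qquad j\le N.
$$

It has at most one solution, because the matrices $\zeta_j\zeta_j^\top$ span the symmetric matrices. If $w=\sum_it_ic_i$, then $Q(w)=\sum_it_ic_ic_i^\top$ is a solution, because $Z_{ij}^2=Z_{ij}$. Solving the system for the standard basis vectors thus gives the linear maps $P_j:w\mapsto Q(w)\zeta_j$. They satisfy

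$$
P_jc_i=Z_{ij}c_i.
$$

Start with the list containing only $I$. For $j=1,\dots,N$, replace each matrix $E$ in the list by the nonzero matrices among $EP_j$ and $E(I-P_j)$. Each matrix obtained equals $M^\top D(M^\top)^{-1}$ for a diagonal binary $D$, and the list sums to $I$. It therefore has at most $n$ members, each of polynomial bit length.

Any two rows of $Z$ differ in one of the first $N$ columns, since these columns span $\mathbb R^n$. The final list thus consists of $n$ projectors with ranges $\mathbb Rc_i$. Each range contains exactly one nonzero binary vector, namely $c_i$. This determines $M$ up to the order of its rows.

*Output.* For every $j\le m$, run the test with the basis. Output the column $M\zeta_j$ if it is defined and binary, and zero otherwise. This is correct for all $j\in S$. ∎

The decoder does not use the matrices $W_\ell$, and its cost per neuron does not depend on $d$.

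### 3.5. From Codes to Inputs

The attack ends with one matrix product,

$$
\hat X=2^L\sqrt\pi\;m^{-(L+1)/2}\,\hat Z\,W_L\cdots W_1, \tag{12}
$$

which can be evaluated to any desired precision. Let $\Pi$ be the orthogonal projector onto the span of the training inputs, and let $e_1,\dots,e_d$ be the standard basis.

**Theorem 5 (Reconstruction at additive width).** *For every depth $L$ there are constants $C_0,C$ with the following property. Take any $\Delta$-separated training set, any width satisfying (3), and any $T\ge1$, and let*

$$
B\ge C\big((n^2+T)\log m+\log(1/\eta)\big).
$$

*With probability at least $1-\delta$ over the initialization, the attack runs in time $\mathrm{poly}(m,d,B)$, and the rows of $\hat X$ can be ordered so that, for all $i\le n$ and $k\le d$,*

$$
\|\hat x_i-x_i\|\le C\sqrt{d/m}+m^{-1/12},
$$

$$
|\hat x_{ik}-x_{ik}|\le C\sqrt{\log(nd/\delta)/m}+m^{-1/12}\|\Pi e_k\|.
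$$

*In particular, for a constant $C'=C'(L)$, every input is recovered to accuracy $\varepsilon\in(0,1)$ when*

$$
m\ge C'd/\varepsilon^2+\big(n/(\Delta\delta\varepsilon)\big)^{C'}.
$$

*Proof.* *Codes.* By (3), $\log(2H/\mu)=O((n^2+T)\log m+\log(1/\eta))$. Propositions 1–3 therefore give the hypotheses of Proposition 4, with $S$ the set of stable neurons. This holds on the typical events, except with further probability $\delta/2$. After reordering,

$$
\|\hat Z_i-Z_i\|^2\le2nm^{4/5}\qquad\text{for all }i. \tag{13}
$$

The residual bound gives $|s_j|\le2\sqrt n\,m^{1/20}/\lambda$. Each $\hat s_j$ thus has $B+O(\log m)$ bits, which gives the running time.

*Error within the span.* Fix a unit vector $v^0$ in the range of $\Pi$, and let $v^\ell=W_\ell v^{\ell-1}/\sqrt m$. Typically $\|v^\ell\|\le3^\ell$ for all $\ell$. For a standard Gaussian pair $(w,b)$ and fixed $v,\phi$, Gaussian integration by parts gives

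$$
\mathbb E\big[(w^\top v)\,\sigma(w^\top\phi+b)\big]=\frac{v^\top\phi}2,\qquad
\mathbb E\big[(w^\top v)\,\mathbb 1[w^\top\phi+b>0]\big]=\frac{v^\top\phi}{\sqrt{2\pi(1+\|\phi\|^2)}}.
$$

Given the preceding layers, $\langle v^\ell,\phi_i^\ell\rangle$ is an average of $m$ i.i.d. terms of the first kind, and $\langle v^L,Z_i\rangle/\sqrt m$ is such an average of the second kind. Their variances are at most $C/m$, so each is typically within $m^{-1/4}$ of its conditional mean. Iterating, and using the norm bound in Proposition 1, gives

$$
\Big|\frac{2^L\sqrt\pi}{\sqrt m}\langle v^L,Z_i\rangle-\langle v^0,x_i\rangle\Big|\le Cm^{-1/4}.
$$

By (12), replacing $Z_i$ with $\hat Z_i$ turns the first term into $\langle v^0,\hat x_i\rangle$. By (13), this changes it by at most $C\sqrt n\,m^{-1/10}$. Applying the bound to an orthonormal basis of the span, which has at most $n$ elements, yields

$$
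\|\Pi\hat x_i-x_i\|\le Cnm^{-1/10}\le\tfrac12m^{-1/12}. \tag{14}
$$

*Error outside the span.* Write $\hat x_i=2^L\sqrt\pi\,W_1^\top\omega_i/\sqrt m$, where $\omega_i^\top=m^{-L/2}\hat Z_iW_L\cdots W_2$. Typically $\|\omega_i\|\le3^L$. The whole training run depends on $W_1$ only through $W_1\Pi$, and hence so do $\hat Z$ and $\omega_i$. Condition on $W_1\Pi$ and all other initial parameters. Then

$$
(I-\Pi)\hat x_i\sim\mathcal N\Big(0,\ \frac{4^L\pi\|\omega_i\|^2}m\,(I-\Pi)\Big).
$$

Except with probability $\delta/4$, all $n$ of these vectors have norm at most $C(\sqrt d+\sqrt{\log(n/\delta)})/\sqrt m$ and entries at most $C\sqrt{\log(nd/\delta)/m}$ in magnitude. Adding (14) and using (3) gives the first bound. For the second, use

$$
|e_k^\top(\Pi\hat x_i-x_i)|\le\|\Pi e_k\|\,\|\Pi\hat x_i-x_i\|.
$$

The failure probabilities sum to at most $\delta$. ∎

For fixed $L,\Delta,\delta,\varepsilon$ and $n\le d^c$, a network with $O(d)$ trained parameters therefore reveals all $n$ inputs. This is below $dn$ by a factor of order $n$. The precision required of each bias grows only logarithmically with $d$.

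**Corollary 6 (Binary data and random features).**

*(i) Suppose $x_i\in\{\pm d^{-1/2}\}^d$ and $XX^\top\succeq\Delta^2I$. In the setting of Theorem 5, if also $m\ge C\log(nd/\delta)\,d$ for a large enough $C$, then with probability at least $1-\delta$ the signs of $\hat X$ give the training inputs exactly.*

*(ii) Let $L=1$, freeze the biases, and fit the random-feature model $x\mapsto\sum_j\theta_j\mathbb 1[h^1_j(x)>0]$ by minimum-norm interpolation. Suppose the labels are perturbed by independent $\mathcal N(0,\nu^2)$ noise, where $0<\nu\le1$. Under (3), the conclusions of Theorem 5 hold with $s_j=\theta_j$ and $B\ge C(n^2\log n+\log(m/\nu))$.*

*Proof.* (i) We have $\|\Pi e_k\|\le\|Xe_k\|/\Delta=\sqrt{n/d}/\Delta$. Each term in the coordinate bound of Theorem 5 is then smaller than $1/(2\sqrt d)$.

(ii) By Proposition 1, $ZZ^\top$ is typically invertible. Then $\theta=Z^\top\alpha$ with $\alpha=(ZZ^\top)^{-1}y$, so (5) holds for every $j$. Since $\|ZZ^\top\|\le mn$, for each nonzero integer vector $k$ the variable $k^\top\alpha$ is, given $Z$, Gaussian with standard deviation at least $\nu/(mn)$. By a union bound, (10) holds with $\mu=\delta\nu/(4mn(2H+1)^n)$, except with probability $\delta/4$. Proposition 4 recovers all of $Z$, and the two error estimates in the proof of Theorem 5 apply unchanged. ∎

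Part (ii) shows that $dn$ is not a universal barrier for random features either. It does not conflict with the theorems of [3], which give sufficient conditions and assume smooth activations.

### 3.6. How Few Parameters Are Too Few?

Say that an attack *succeeds* if its $n$ outputs can be ordered so that each is within distance $1/4$ of the corresponding input.

**Proposition 7 (Necessary width and precision).** *Let the inputs be independent and uniform on the unit sphere, and let the labels be fixed. Consider any attack, with unlimited computation, that knows the initial network.*

*(i) If $m\le d/2$, it succeeds with probability at most $(n+2)e^{-cd}$, even given the exact biases at every step.*

*(ii) If its information about the training run is a string of $K$ bits, it succeeds with probability at most $2^Kn!\,e^{-3dn/8}$.*

*Proof.* Fix the initial network and any internal randomness of the attack. For $u$ uniform on the unit sphere in $\mathbb R^q$ and a fixed unit vector $e$, we have $\Pr(u^\top e\ge t)\le e^{-qt^2/2}$ for $0\le t<1$ [21]. If $\|u-w\|\le1/2$, the angle between $u$ and $w$ is at most $\pi/6$. Hence, for every fixed $w$,

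$$
\Pr(\|u-w\|\le1/2)\le e^{-3q/8}. \tag{15}
$$

(i) Let $V=\ker W_1$, which has dimension $q\ge d/2$. Condition on $x_2,\dots,x_n$ and on the projection of $x_1$ onto $V^\perp$. This fixes the training run and the output. The projection of $x_1$ onto $V$ is uniform on a sphere of some radius $R$. Since $\mathbb ER^2=q/d\ge1/2$, chi-square tail bounds give $\Pr(R<1/2)\le2e^{-cd}$. When $R\ge1/2$, (15) shows that each of the $n$ outputs is within $1/4$ of $x_1$ with probability at most $e^{-3d/16}$.

(ii) There are at most $2^K$ possible output lists. By (15), each list, in each of its $n!$ orders, matches the inputs with probability at most $e^{-3dn/8}$. ∎

Such inputs are $1$-separated with probability at least $1-n^2e^{-d/8}$, so Theorem 5 applies to them. For $n\le d^c$, the number of biases at which this architecture admits reconstruction is therefore $\Theta(d)$, for both efficient and unbounded attackers. At that width, part (ii) requires $\Omega(n)$ bits per bias on average.

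## 4. Conclusion

Bias-only training of a random ReLU network can expose the entire training set through $O(d)+\mathrm{poly}(n)$ trained parameters. Stable neurons record exact subset sums of the accumulated residuals, gradient descent keeps those residuals free of short integer relations, and the decoded activation codes locate the inputs. The dependence on $d$ is optimal, and the count $dn$ remains valid as a lower bound on bits. Our analysis assumes exact arithmetic during training and leaves a large exponent in the additive term, so it does not give an attack on models stored at ordinary floating-point precision. It remains open whether an efficient attack can match the bound of order $n$ bits per bias, and whether the result extends to pretrained weights.
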